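# Activized Learning without a Concept Class: Uniform Noise Guarantees a Logarithmic Saving

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, under uniform classification noise of any rate in $(0,1/2)$, a single meta-algorithm improves every polynomial label complexity bound of every passive learning algorithm by a factor of $\log(1/\varepsilon)$. It is given no concept class, and the target and the marginal distribution are arbitrary. For classes of VC dimension $d$ we also prove a finite-sample, distribution-free version: $O(m\log(d/\delta)/\log m)$ label requests suffice to match, up to a constant factor and with probability $1-\delta$, the excess error of any passive algorithm given $m$ examples. Both results are optimal, and both are false without noise. It follows that under uniform or bounded noise, active learning has a smaller minimax rate than passive learning for every nontrivial VC class.

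## 1. Introduction

An active learner chooses which examples to have labeled, while a passive learner receives labels for random examples. A central aim of the theory is to determine how much this choice is worth, under as few assumptions as possible.

The *activized learning* framework of (Hanneke, 2012), which builds on (Balcan et al., 2010), poses this as a question about reductions. An activizer takes a passive algorithm and produces an active algorithm with asymptotically smaller label complexity. For every VC class, (Hanneke, 2012) constructed an activizer that works for all passive algorithms in the realizable case. (Yang and Hanneke, 2013) extended this to the uniform classification noise model of (Angluin and Laird, 1988).

These theorems have three limitations. The target must belong to a known class of restricted complexity. The saving tends to infinity at no guaranteed speed. Finally, the point at which the saving begins depends on the unknown distribution, so no particular label budget is certified to benefit. In the realizable case such limitations are unavoidable. For instance, active learning has no worst-case advantage for intervals (Dasgupta, 2005).

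We show that a positive noise rate removes these limitations. Noise slows a passive learner more than it slows an active one, and the difference can be extracted from the passive algorithm by a black-box reduction. The guaranteed saving is a logarithmic factor. It requires no concept class, and it holds uniformly over targets and marginal distributions.

Logarithmic gaps between adaptive and nonadaptive sampling are known for particular noisy search problems (Feige et al., 1994; Malloy and Nowak, 2014). The general results on active learning are of other kinds. (Hanneke et al., 2024) classify distribution-dependent rates by concept class in the realizable case. (Hanneke, 2025) improves the leading term of the agnostic sample complexity by a factor of the best error rate in the class, which is a constant in our setting. (Hanneke and Yang, 2015) determine the minimax label complexity under bounded noise up to logarithmic factors. At that resolution, active and passive learning are indistinguishable for classes of infinite star number, such as intervals and linear separators in the plane. We determine the exact dependence on $\varepsilon$ for these classes, and find that the two differ.

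Section 2 gives definitions and an overview. Section 3 develops a procedure for aggregating classifiers with few labels, and Section 4 shows how to supply it with simulated runs of the passive algorithm. Section 5 proves the main results, and Section 6 proves that they are optimal.

## 2. Notation and Definitions

Let $\mathcal D_{XY}$ be a distribution on $\mathcal X\times\{-1,+1\}$ with marginal $\mathcal D$ on $\mathcal X$, and let $\mathrm{er}(h)=\mathbb P(h(X)\ne Y)$. We make the customary measurability assumptions. Logarithms are natural unless a base is shown.

**Definition 1.** *$\mathcal D_{XY}$ has* uniform noise *of rate $\eta$, with target $h^*$, if $\mathbb P(Y\neq h^*(X)\mid X)=\eta$. It has* bounded noise *if this probability is at most $\eta$.*

Unless stated otherwise, the noise is uniform, $0<\eta<1/2$, and $h^*$ is an arbitrary classifier. Write
$$\gamma=1-2\eta,\qquad \kappa=\gamma\log\frac{1-\eta}{\eta},\qquad \Delta(h)=\mathcal D(h\ne h^*).$$
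The excess error $\mathrm{er}(h)-\mathrm{er}(h^*)$ equals $\gamma\Delta(h)$ under uniform noise, and is at most $\Delta(h)$ under bounded noise.

The data form an iid sequence $(X_i,Y_i)_{i\ge1}$. An active algorithm with budget $n$ sees all the $X_i$ and requests at most $n$ of the $Y_i$, one at a time. We split the data into disjoint infinite subsequences, so that each subroutine call has its own independent supply. A passive algorithm $\mathcal A_p$ maps finite labeled sequences to classifiers, and $\mathcal Z_m$ denotes $m$ iid labeled examples. An algorithm has *label complexity* $\Lambda(\varepsilon)$ on $\mathcal D_{XY}$ if its expected excess error is at most $\varepsilon$ whenever its budget or sample size is at least $\Lambda(\varepsilon)$.

**Definition 2.** *The* median error *$\mu(m)$ of $\mathcal A_p$ is the least $x$ with $\mathbb P(\Delta(\mathcal A_p(\mathcal Z_m))\le x)\ge1/2$.*

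By Markov's inequality, $\mu(m)\le2\,\mathbb E\Delta(\mathcal A_p(\mathcal Z_m))$.

**Definition 3.** *A* rate *is a nonincreasing function $R:[1,\infty)\to(0,\infty)$ tending to $0$. It is* slow *if $mR(m)$ is nondecreasing and $R(m)=\Omega(\log m/m)$. It is* fast *if $R(m)=o(\log m/m)$.*

Every function $m^{-\alpha}\log^\beta m$ with $\alpha>0$ agrees, for large $m$, with a slow or a fast rate. A slow rate is continuous and satisfies $R(tm)\le R(m)\le tR(tm)$ for $t\geq1$.

Let $\mathrm{kl}(p,q)$ be the relative entropy between Bernoulli distributions, so that $\kappa=\mathrm{kl}(\eta,1-\eta)$. For probability measures $P,P'$ and an event $G$, data processing gives $\mathrm{KL}(P\|P')\ge P(G)\log(1/P'(G))-\log2$. Hence
$$P(G)\ge\tfrac12\quad\Longrightarrow\quad P'(G)\ge\tfrac14\exp\{-2\,\mathrm{KL}(P\|P')\}.\tag{1}$$

### 2.1. Summary of Results

Meta-Algorithm 1 receives only a passive algorithm and a budget $n$. If the passive algorithm learns at a slow rate $R(m)$, then Meta-Algorithm 1 learns at rate
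$$R\big(n\log(1/R(n))\big).$$
For a fast rate, the saving is polynomial (Theorem 1). Thus any passive rate $m^{-\alpha}$ becomes $(n\log n)^{-\alpha}$ or better. For every slow rate this is the best possible guarantee, and without noise no improvement can be guaranteed at all (Theorem 3).

Theorem 1 uses a bound on the whole learning curve. If the target lies in a known VC class, Meta-Algorithm 2 needs no such bound. It competes with the passive algorithm at a single sample size $m$, using $O(m\log(d/\delta)/\log m)$ labels (Theorem 2). This is optimal in $m$, $d$ and $\delta$ together (Theorem 4).

The starting point is the re-noising idea of (Yang and Hanneke, 2013). They infer the target's labels exactly on most of a sample, and then add artificial noise before calling the passive algorithm. We observe that the added noise makes exact inference unnecessary. If we label $m$ points by an imperfect classifier $g$ and re-noise them, the result is within relative entropy $\kappa m\Delta(g)$ of a real sample. So among $\exp\{O(m\Delta(g))\}$ simulated runs, which cost no labels, one is likely to be as good as a real run.

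It remains to use this long list. We show that aggregating $N$ classifiers to accuracy $\varepsilon$ costs about $\log N/(\varepsilon\log(1/\varepsilon))$ labels. With $\log N\approx m\Delta(g)$ and $\varepsilon\approx\Delta(g)/2$, this halves the error of $g$ using about $m/\log(1/\varepsilon)$ labels. We repeat until we reach the error of the passive algorithm.

## 3. Active Learning Based on Weighted Majorities

Given classifiers $h_1,\dots,h_N$, a *cell* is a maximal set of points on which the vector $(h_1(x),\dots,h_N(x))$ is constant. A random example almost surely lies in a cell of positive probability, so the data contain infinitely many further examples from its cell.

Subroutine 1 is a weighted majority method (Littlestone and Warmuth, 1994). Its query probability is the one used by (Castro et al., 2023) for prediction with a perfect expert, and a related logarithmic saving occurs in exact learning (Hegedűs, 1995). We handle noise by repeated requests within a cell, an idea from (Kääriäinen, 2006; Hanneke and Yang, 2015). The test is asymmetric: confirming the majority costs $O(1)$ labels in expectation, and only overruling it is expensive.

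> **Subroutine 1**
> Input: classifiers $h_1,\dots,h_N$, horizon $T$, batch size $b$
> Output: a classifier $f$
>
> Start with normalized weights $\pi_1(j)\propto1/(j(j+1))$. For $t=1,\dots,T$:
> 1. Let $f_t$ be the $\pi_t$-weighted majority vote. Let $\theta_t(x)\le1/2$ be the total weight of the *dissenters* at $x$, meaning those $j$ with $h_j(x)\ne f_t(x)$.
> 2. Take the next unlabeled example $X$. Put $\theta=\theta_t(X)$ and $\ell=\log_2(1/\theta)\in[1,\infty]$.
> 3. With probability $1-1/\ell$, keep the weights and end the round.
> 4. Otherwise perform a *test*. Request labels of later examples in the cell of $X$, in batches of $b$. If, after some batch, at least half of this round's labels equal $f_t(X)$, stop and *uphold*. If this has not happened after $\lceil\ell\rceil$ batches, *overrule*.
> 5. Multiply the weight of each dissenter by $M$, where $M=1/2$ on upholding and $M=1/\theta$ on overruling. Normalize to obtain $\pi_{t+1}$.
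>
> Return $f=f_t$ for a uniformly random $t\le T$.

**Lemma 1.** *Suppose the noise is bounded and $b\ge23/\gamma^2$. Let $c_0=1$ if the noise is uniform, and $c_0=1/\gamma$ otherwise. Define*
$$B=\min\left\{2,\ \min_{j\le N}\left(34c_0\Delta(h_j)+\frac{12\log_2(j+1)}{T}\right)\right\}.$$
*Then $\mathbb E\Delta(f)\le B$. Moreover, for every $\lambda>0$, the number $Q$ of label requests satisfies*
$$\mathbb E\left[(Q/b-2T/\lambda)_+\right]\le1+2^{\lambda+1}TB.\tag{2}$$

*Proof.* On each cell of positive probability, let $\sigma$ be the sign of the mean label if that mean has absolute value at least $\gamma/2$, and let $\sigma=0$ otherwise.

Fix $j$, and suppose $h_j$ differs from $h^*$ on a fraction $p$ of a cell. The mean of $Yh_j(X)$ on this cell is $\gamma(1-2p)$ under uniform noise, and at least $\gamma-2p$ under bounded noise. So $\sigma=h_j$ on the cell whenever $p\le1/(4c_0)$. Summing over cells gives
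$$\mathcal D(\sigma\ne h_j)\le4c_0\Delta(h_j),\qquad\mathcal D(\sigma\ne h^*)\le4c_0\Delta(h_j).\tag{3}$$

*The test.* On a cell with $\sigma\neq0$, Hoeffding's inequality shows that $ib$ labels fail to have a strict majority for $\sigma$ with probability at most $e^{-ib\gamma^2/8}\le16^{-i}$. This has two consequences.

- If $f_t(X)=\sigma(X)$, a test uses more than $i$ batches with probability at most $16^{-i}$. It overrules with probability at most $16^{-\ell}\le\theta/8$.
- If $f_t(X)=-\sigma(X)$, a test upholds with probability at most $\sum_{i\ge1}16^{-i}=1/15$.

*The error.* Let $\varphi_t=\theta_t/\log_2(1/\theta_t)\in[0,1/2]$, taken to be $0$ where $\theta_t=0$. Let $D_t=\log_2(\pi_{t+1}(j)/\pi_t(j))$, and let $\mathbb E_t$ denote expectation given the earlier rounds and $X$. We claim that
$$\mathbb E_tD_t\ge\tfrac16\big(\mathbb 1[f_t(X)\ne\sigma(X)]+\varphi_t(X)\big)-\tfrac54\mathbb 1[h_j(X)\ne\sigma(X)].\tag{4}$$
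This is immediate if $\theta=0$, since then $h_j(X)=f_t(X)$ and $D_t=0$. Suppose $\theta>0$. After a test, the normalizing factor is $W=1-\theta+\theta M$, which is either $1-\theta/2$ or $2-\theta$. There are three cases.

1. Suppose $h_j(X)\ne\sigma(X)$. Every possible update has $D_t\ge-1$, and the right side of (4) is at most $-1$.
2. Suppose $h_j(X)=\sigma(X)=f_t(X)$. Given a test, $D_t=-\log_2W$ and $\mathbb EM\le1/2+1/8$. By Jensen's inequality, $\mathbb E_tD_t\ge-\ell^{-1}\log_2(1-3\theta/8)\ge\varphi_t(X)/2$.
3. Suppose $h_j(X)=\sigma(X)\ne f_t(X)$. The function $\log_2(2-2^{-\ell})$ is concave in $\ell$, vanishes at $0$, and is below $0.6$ at $1$. So on overruling, $D_t=\ell-\log_2(2-\theta)\ge0.4\ell$. Therefore $\mathbb E_tD_t\ge\ell^{-1}(\frac{14}{15}\cdot0.4\ell-\frac1{15})\ge\frac14$, which is at least the right side of (4).

This proves (4). Now $\sum_tD_t\le\log_2(1/\pi_1(j))\le2\log_2(j+1)$. Summing (4) and using (3) gives
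$$U:=\frac1T\sum_{t=1}^T\mathbb E\left[\mathcal D(f_t\ne\sigma)+\int\varphi_t\,d\mathcal D\right]\le30c_0\Delta(h_j)+\frac{12\log_2(j+1)}T.$$
Also $\mathbb E\Delta(f)\le U+4c_0\Delta(h_j)$ by (3). Since $j$ was arbitrary, and $U$ and $\Delta(f)$ are at most $2$, we have $U\le B$ and $\mathbb E\Delta(f)\le B$.

*The labels.* Let $I_t$ be the number of batches in round $t$. Call the round *routine* if $f_t(X)=\sigma(X)$ and $\ell\ge\lambda$. In a routine round,
$$\mathbb E_t2^{I_t}\le1+\frac1\lambda\sum_{i\ge0}2^i16^{-i}\le2^{2/\lambda}.$$
So the total number $S$ of batches in routine rounds satisfies $\mathbb E(S-2T/\lambda)_+\le\mathbb E2^{S-2T/\lambda}\le1$.

If $f_t(X)\ne\sigma(X)$, then $\mathbb E_tI_t\le2$, since a test has probability $1/\ell$ and uses at most $\lceil\ell\rceil$ batches. If $f_t(X)=\sigma(X)$ and $\ell<\lambda$, then $\mathbb E_tI_t\le2/\ell\le2^{\lambda+1}\varphi_t(X)$. Hence the rounds that are not routine use at most $2^{\lambda+1}TU$ batches in expectation. This proves (2). □

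If the list is random and independent of the data used by the subroutine, the lemma holds with $\mathbb EB$ in place of $B$. Markov's inequality then gives
$$\mathbb P(Q>4bT/\lambda)\le\frac{\lambda}{2T}+\lambda2^\lambda\,\mathbb EB.\tag{5}$$

For a class $\mathbb C$ of VC dimension $d$, with $1\le d\le T$, a *$T$-sample cover* is obtained by drawing $T$ unlabeled examples and listing one member of $\mathbb C$ for each labeling of them realized by $\mathbb C$. By Sauer's lemma it has at most $(eT/d)^d$ members. If $h^*\in\mathbb C$, one member agrees with $h^*$ on the sample. The expected supremum of $\Delta$ over all $h\in\mathbb C$ with this property is $O(d\log(eT/d)/T)$ (Blumer et al., 1989). So for this list,
$$\mathbb EB=O\big(c_0\,d\log(eT/d)/T\big).\tag{6}$$

## 4. Simulating a Passive Algorithm under Uniform Classification Noise

**Re-noising an Imperfect Classifier.** A *synthetic run* with parameters $(g,m,q)$ takes $m$ fresh unlabeled examples, labels them by $g$, flips each label independently with probability $q$, and applies $\mathcal A_p$. It requests no labels. Call the run *good* if its output $h$ has $\Delta(h)\le\mu(m)$.

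**Lemma 2.** *Let $p=\mathrm{er}(g)$ and $0<q<1$. A synthetic run with parameters $(g,m,q)$ is good with probability at least*
$$\tfrac14\exp\{-2m(\kappa\Delta(g)+\mathrm{kl}(p,q))\}.$$
*If $q=\eta$, the term $\mathrm{kl}(p,q)$ may be omitted.*

*Proof.* Let $H$ be the binary entropy. A real label has conditional entropy $H(\eta)$ given $X$, and differs from $g(X)$ with overall probability $p$. So the relative entropy of a real example with respect to a synthetic one is
$$-p\log q-(1-p)\log(1-q)-H(\eta)=H(p)-H(\eta)+\mathrm{kl}(p,q).$$
Since $p-\eta=\gamma\Delta(g)$, concavity gives $H(p)-H(\eta)\le H'(\eta)(p-\eta)=\kappa\Delta(g)$. If $q=\eta$, the left side of the display equals $\kappa\Delta(g)$. Now apply (1) to samples of size $m$. □

> **Subroutine 2**
> Input: classifier $g$, horizon $T$, batch size $b$
> Output: a classifier
> 1. Make $2^T$ independent synthetic runs from $g$. Each draws its own sample size uniformly from $\{1,\dots,T\}$ and its own $q$ uniformly from $(0,1)$.
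> 2. Return the result of Subroutine 1 on their outputs, with horizon $T$ and batch size $b$.

**Lemma 3.** *For every integer $1\le m\le T$, the list formed by Subroutine 2 satisfies*
$$\mathbb EB\le34\mu(m)+\frac{36\kappa m}{T}\Delta(g)+\frac{84\log_2(2T)}T.$$

*Proof.* Let $p=\mathrm{er}(g)$. If $q=(mp+u)/(m+1)$ with $0<u<1$, then both $p/q$ and $(1-p)/(1-q)$ are at most $1+1/m$, so $\mathrm{kl}(p,q)\le1/m$. These values of $q$ have probability $1/(m+1)$. By Lemma 2, each run has size $m$ and is good with probability
$$w\ge\frac{\exp\{-2-2\kappa m\Delta(g)\}}{8T^2}.$$
Extend the runs to an infinite iid sequence, and let $J$ be the index of the first such run. Then
$$B\le34\mu(m)+12\log_2(J+1)/T.$$
This holds even when $J>2^T$, since the right side then exceeds $2$. By Jensen's inequality,
$$\mathbb E\log_2(J+1)\le\log_2(2/w)\le3\kappa m\Delta(g)+7\log_2(2T).\qquad\square$$

**A Round-Robin Tournament.** For short lists we use a variant of the tournament of (Yang and Hanneke, 2013). Its guarantee has no additive error term.

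> **Subroutine 3**
> Input: classifiers $h_1,\dots,h_N$, budget $s$
> Output: one of these classifiers
> 1. For each pair, request labels of $\lfloor s/N^2\rfloor$ fresh examples on which the two disagree, if there are such examples. The one making fewer mistakes wins, with ties decided by index.
> 2. Return a classifier with the most wins.

**Lemma 4.** *With probability at least $1-N^2\exp\{-\gamma^2\lfloor s/N^2\rfloor/72\}$, the returned classifier has $\Delta\le2\min_j\Delta(h_j)$.*

*Proof.* If $\Delta(h)>\sqrt2\,\Delta(h')$, then
$$\mathbb E[Yh'(X)\mid h(X)\ne h'(X)]\ge\gamma\,\frac{\Delta(h)-\Delta(h')}{\Delta(h)+\Delta(h')}\ge\gamma/6.$$
By Hoeffding's inequality and a union bound, with the stated probability $h'$ wins in every such pair. A classifier with the most wins beats any given rival either directly or through one intermediary, since otherwise that rival would have more wins. Apply this with the best classifier as the rival. □

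**Re-noising an Accurate Classifier.** Once $\Delta(g)$ is below a small multiple of $\log m/m$, so few synthetic runs are needed that a tournament can handle them. As in (Yang and Hanneke, 2013), we restrict the search for $q$ using a rough estimate.

> **Subroutine 4**
> Input: classifier $g$, sample size $m$, integer $s$ (at most $2s$ labels are used)
> Output: a classifier
> 1. Let $\hat p$ be the empirical error of $g$ on $s$ fresh labeled examples.
> 2. Make $\lfloor s^{1/3}\rfloor$ synthetic runs of size $m$ from $g$. Each draws its own $q$ uniformly from $[\hat p-2s^{-0.49},\hat p+2s^{-0.49}]$ and clips it to $[0,1]$.
> 3. Return the result of Subroutine 3 on their outputs, with budget $s$.

**Lemma 5.** *Let $0<\eta_0\le\eta\le1/2-\eta_0$, and let $s$ be sufficiently large in terms of $\eta_0$. If $m\le s^{1.2}$ and $\kappa m\Delta(g)\le\frac1{20}\log s$, then with probability at least $1-\exp\{-s^{0.01}\}$, Subroutine 4 returns a classifier with $\Delta\le2\mu(m)$.*

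*Proof.* Let $p=\mathrm{er}(g)\in[\eta,1-\eta]$. Except with probability $2\exp\{-2s^{0.02}\}$, we have $|\hat p-p|\le s^{-0.49}$. Condition on such a value of $\hat p$.

Each run has $|q-p|\le s^{-0.61}$ with probability $s^{-0.12}/2$. In that case $m\,\mathrm{kl}(p,q)\le m(p-q)^2/(q(1-q))\le1$. By Lemma 2, the runs are independently good with probability at least $s^{-0.22}/(8e^2)$ each. So one is good except with probability $\exp\{-\Omega(s^{0.11})\}$. By Lemma 4, the tournament fails with probability $\exp\{-\Omega(s^{1/3})\}$. □

## 5. Main Results: Activizers with a Guaranteed Saving

### 5.1. Arbitrary Targets

> **Meta-Algorithm 1**
> Input: passive algorithm $\mathcal A_p$, budget $n\ge100$
> Output: classifier $\hat h$
> 1. For each $b\in\{2,4,\dots,2^{\lceil\log_2n\rceil}\}$, run five independent *chains*. A chain starts from $g_0\equiv+1$ and, for $1\le k\le2\log_2n$, obtains $g_k$ from Subroutine 2 with inputs $(g_{k-1},2^k,b)$. Cut off a chain if it is about to exceed $n/(20b)$ labels.
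> 2. Let $K=\lceil1.1\log_2n\rceil$, $s=\lfloor n/(8K)\rfloor$ and $g'_0\equiv+1$. For $k=1,\dots,K$, obtain $g'_k$ from Subroutine 4 with inputs $(g'_{k-1},2^k,s)$.
> 3. Return the result of Subroutine 3, with budget $\lfloor n/2\rfloor$, on all the $g_k$ and $g'_k$ obtained.

Steps 1 and 2 each use at most $n/4$ labels, so the budget is respected.

**Theorem 1.** *Let $\mathcal D_{XY}$ have uniform noise of rate $\eta\in(0,1/2)$, with any target and any marginal. Let $\mathcal A_p$ be any passive algorithm with $\mathbb E\Delta(\mathcal A_p(\mathcal Z_m))\le R(m)$ for all $m$. Then the output of Meta-Algorithm 1 satisfies the following.*

*(a) If $R$ is slow, then $\mathbb E\Delta(\hat h)=O\big(R(n\log(1/R(n)))\big)$.*

*(b) If $R$ is fast, then $\mathbb E\Delta(\hat h)\le8R(n^{1.1})+O(\exp\{-n^{1/200}\})$.*

*The implicit constants, including the threshold on $n$, depend only on $\eta$ and $R$.*

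*Proof.* Step 3 compares $O(\log^2n)$ classifiers. For large $n$, Lemma 4 shows that it loses at most a factor $2$, except with probability $e^{-\sqrt n}$. This probability is negligible in both parts. So it suffices to bound the error of the best candidate.

(a) Let $b$ be the least power of two with $b\ge23/\gamma^2$. Consider one of its chains, run without a cutoff. Let $B_k$ be the expected value of $B$ in the $k$th call, and let $B_0=1$. By Lemma 1, $\mathbb E\Delta(g_k)\le B_k$.

Fix an integer $r\geq0$ with $36\kappa2^{-r}\le1/4$. For $k>r$, apply Lemma 3 conditionally on $g_{k-1}$, with $m=2^{k-r}$. This gives
$$B_k\le68\cdot2^rR(2^k)+\tfrac14B_{k-1}+84(k+1)2^{-k}\le CR(2^k)+\tfrac14B_{k-1}$$
for a constant $C$. Since $R(2^{k-1})\le2R(2^k)$, induction yields
$$B_k=O(R(2^k)).\tag{7}$$

We next show how far the chain gets before its cutoff. Put $n'=n/(20b)$ and $\lambda=\frac16\log_2(1/R(n))$. Then $\lambda\to\infty$ and $\lambda=O(\log n)$. Let $k$ be the largest integer with $2^{k+2}/\lambda\le n'/(2b)$. We have $2^k=\Theta(n\lambda)$, so $n\le2^k\le n^2$ for large $n$.

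For $i\le k$, we have $R(2^i)\le\sqrt{R(1)\,2^{k-i}R(n)}$. With (7), this gives
$$\sum_{i\le k}2^iB_i=O\big(2^k\sqrt{R(n)}\big).$$
Let $\bar Q$ be the number of labels used in the first $k$ calls. Summing (2) over these calls,
$$\mathbb E\left[(\bar Q/b-2^{k+2}/\lambda)_+\right]\le k+2^{\lambda+1}\sum_{i\le k}2^iB_i=O\big(\log n+n\lambda R(n)^{1/3}\big).$$
By the choice of $k$ and Markov's inequality,
$$\mathbb P(\bar Q>n')=O\left(\frac{\log n}n+\lambda R(n)^{1/3}\right)=O\big(R(n)^{1/4}\big).$$

All five chains are therefore cut off before producing $g_k$ with probability $O(R(n)^{5/4})$. Otherwise, the error of the best candidate is at most the sum of $\Delta(g_k)$ over the five uncut chains. Its expectation is thus at most
$$5B_k+O\big(R(n)^{5/4}\big)=O(R(n\lambda)).$$
Here we used (7), the bound $R(n)\le\lambda R(n\lambda)$, and $\lambda R(n)^{1/4}\to0$. This proves (a).

(b) Since $R$ is fast, $\sup_{m\le2^K}mR(m)=o(\log n)$. For large $n$ we also have $2^K\le s^{1.2}$. If $k=1$, or if $\Delta(g'_{k-1})\le4R(2^{k-1})$, it follows that $\kappa2^k\Delta(g'_{k-1})\le\frac1{20}\log s$. Lemma 5 then gives $\Delta(g'_k)\le2\mu(2^k)\le4R(2^k)$, except with probability $\exp\{-s^{0.01}\}$. By induction and a union bound, $\Delta(g'_K)\le4R(n^{1.1})$ except with probability $K\exp\{-s^{0.01}\}$. □

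In terms of label complexity, suppose that $\mathcal A_p$ achieves $O(\varepsilon^{-a}\log^{\beta}(1/\varepsilon))$ on $\mathcal D_{XY}$, for some $a>0$ and $\beta\in\mathbb R$. Taking $R(m)$ of order $m^{-1/a}\log^{\beta/a}m$ shows that Meta-Algorithm 1 achieves
$$O\big(\varepsilon^{-a}\log^{\beta-1}(1/\varepsilon)\big).$$
If the passive bound holds uniformly over a family of targets and marginals, so does the active bound.

When the noise rate is known, the same idea turns the rate $1/m$ into an exponential saving.

**Proposition 1.** *Suppose $\mathbb E\Delta(\mathcal A_p(\mathcal Z_m))\le u/m$ for all $m$, where $u\ge1$ and $\eta$ are known. For $\varepsilon,\delta\in(0,1/2)$, let $K=\lceil\log_2(4u/\varepsilon)\rceil$. Then $O(K\log^3(K/\delta))$ labels and $O(K\log(K/\delta))$ calls to $\mathcal A_p$ suffice to obtain $\Delta\le\varepsilon$ with probability $1-\delta$. The constants depend only on $u$ and $\eta$.*

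*Proof.* We maintain $\Delta(g_k)\le4u2^{-k}$, starting from any $g_0$. By Lemma 2, a synthetic run with parameters $(g_{k-1},2^k,\eta)$ is good with probability at least $e^{-16\kappa u}/4$. Make $N=\lceil4e^{16\kappa u}\log(2K/\delta)\rceil$ such runs, and select $g_k$ by Subroutine 3 using $O(N^2\log(NK/\delta))$ labels. Each of the $K$ steps then fails with probability at most $\delta/K$. □

### 5.2. VC Classes and Arbitrary Learning Curves

We now drop all assumptions on the passive algorithm. Below, $C_1$ and $C_2$ are sufficiently large integers depending only on $\eta_0$.

> **Meta-Algorithm 2**
> Input: $\mathcal A_p$, a class $\mathbb C$ of VC dimension $d$, and parameters $m,\delta,\eta_0$
> Output: classifier $\hat h$
>
> Set $T=C_1m$, $b=\lceil6/\eta_0^2\rceil$, $\lambda=\frac14\log_2m$, $s=\lceil m/\log m\rceil$ and $r=\lceil C_2\log(d/\delta)\rceil$. Abandon any call of Subroutine 1 that is about to exceed $4bT/\lambda$ labels. Keep a pool of classifiers, initially containing one constant classifier. To *select* is to run Subroutine 3 on the pool with budget $s$.
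> 1. Repeat $r$ times: run Subroutine 1, with parameters $T$ and $b$, on a fresh $T$-sample cover of $\mathbb C$, and add its output to the pool.
> 2. Repeat $r$ times: select $g$, run Subroutine 2 on $(g,T,b)$, and add its output to the pool.
> 3. Select $g$, run Subroutine 4 on $(g,m,s)$, and add its output to the pool.
> 4. Select $\hat h$.

**Theorem 2.** *For every $\eta_0\in(0,1/4]$ there are constants $C$ and $m_0$ with the following property. Let $m\ge m_0$, $d\geq1$, $\delta\le1/8$ and $d/\delta\le m^{1/4}$. For every class $\mathbb C$ of VC dimension $d$, every passive algorithm, and every uniform noise distribution with $h^*\in\mathbb C$ and $\eta_0\le\eta\le1/2-\eta_0$, Meta-Algorithm 2 requests at most*
$$C\,\frac{m\log(d/\delta)}{\log m}$$
*labels, and with probability at least $1-\delta$ it returns $\hat h$ with $\Delta(\hat h)\le1088\,\mu(m)$.*

*Proof.* The number of labels is at most $8rbT/\lambda+(r+4)s$, which has the stated order. Note that $b\ge23/\gamma^2$. By (5), for large $m$, a call of Subroutine 1 with $\mathbb EB\le m^{-1/2}$ is abandoned with probability at most $1/4$.

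Let $\kappa_0=\log(1/\eta_0)\ge\kappa$ and $\tau=\log m/(50\kappa_0m)$. Let $\rho$ denote the least value of $\Delta$ in the current pool. It never increases. Say that a selection is *accurate* if its result has $\Delta\le2\rho$. The pool has $O(\log m)$ members, so for large $m$ each selection is accurate except with probability $e^{-\sqrt m}$.

*Step 1.* By (6), each call has $\mathbb EB\le\rho_0/4$ for some $\rho_0=O(d\tau)$. For large $m$, $\rho_0\le m^{-1/2}$. By Markov's inequality, each call finishes with $\Delta\le\rho_0$ with probability at least $1/2$. So Step 1 ends with $\rho\le\rho_0$, except with probability $2^{-r}$.

*Step 2.* Let $\rho^*=\max\{544\mu(m),\tau\}$. Consider an iteration that starts with $\rho^*<\rho\le\rho_0$ and makes an accurate selection. For $C_1$ large enough, Lemma 3 gives, conditionally on the past,
$$\mathbb EB\le34\mu(m)+\frac{72\kappa_0}{C_1}\rho+\frac{84\log_2(2T)}T\le\frac\rho{16}+\frac\rho{32}+\frac\tau{32}\le\frac\rho8.$$
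With conditional probability at least $1/2$, the call therefore finishes and at least halves $\rho$.

Call an iteration a *success* if it at least halves $\rho$ or is not of the kind just considered. Each iteration is a success with conditional probability at least $1/2$. So there are at least $r/4$ successes, except with probability $e^{-r/8}$. For $C_2$ large enough, $r/4\ge\log_2(\rho_0/\tau)$. Outside the failure events listed so far, Step 2 thus ends with $\rho\le\rho^*$.

*Steps 3 and 4.* If $\rho\le544\mu(m)$, an accurate final selection proves the claim. Otherwise $\rho\le\tau$, and the classifier selected in Step 3 satisfies
$$\kappa m\Delta(g)\le\tfrac1{25}\log m\le\tfrac1{20}\log s.$$
Since $m\le s^{1.2}$, Lemma 5 puts a classifier with $\Delta\le2\mu(m)$ in the pool, and the claim again follows.

The total failure probability is at most $2^{-r}+e^{-r/8}+(r+2)e^{-\sqrt m}+\exp\{-s^{0.01}\}$. Since $\delta\ge m^{-1/4}$, this is at most $\delta$ for suitable $C_2$ and $m_0$. □

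## 6. Optimality and the Need for Noise

We use the following fact twice. Suppose a set has probability $1/N$, and its mean label has absolute value at least $\gamma/2$. Among $m$ random examples, those in the set fail to have a strict majority of the right sign with probability at most
$$\left(1-\frac{1-e^{-\gamma^2/8}}N\right)^m\le\exp\left\{-\frac{\gamma^2m}{16N}\right\}.\tag{8}$$
This follows from Hoeffding's inequality, conditionally on the number of examples in the set.

### 6.1. Arbitrary Targets

Let $\mathcal D$ be uniform on $[0,1)$, and let $N_3\le N_4\le\cdots$ be powers of two with $N_j\ge2^j$. At level $j$, divide the dyadic intervals of length $1/N_j$ into consecutive groups of $2^j$, and mark one interval in each group. The union $U_j$ of the marked intervals has measure $2^{-j}$. Let $\mathcal F$ consist of all targets that are positive exactly on a set of the form $\bigcup_{j\geq3}U_j$.

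**Lemma 6.** *For every $\eta\in[0,1/2)$ and every active algorithm $\mathcal A$, some $h^*\in\mathcal F$ has $\mathbb E\Delta(\mathcal A(N_j/8))\ge2^{-j}/5$ for infinitely many $j$.*

*Proof.* Choose the marks uniformly and independently, and fix $j$. Give the learner the set $V=\bigcup_{i\ne j}U_i$, and answer each request by revealing whether the point lies in $U_j$. With this information it can simulate $\mathcal A$.

Modify its output to be positive on $V$. If the positive region outside $V$ has measure above $2^{1-j}$, make that region negative. The resulting error $\Delta'_j$ is at most the original error, and $\Delta'_j\le3\cdot2^{-j}$.

There are $G=N_j2^{-j}$ groups. Call a group *open* if, at the end, its mark is undiscovered and at most half of its intervals have been queried. With $N_j/8$ requests, at most $G/4$ groups have more than half their intervals queried. A request in a group with fewer than half its intervals queried discovers the mark with probability at most $2^{1-j}$. So such requests discover at most $G/4$ marks in expectation, and at least $G/2$ groups are open in expectation.

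Given the learner's information, a point outside $V$ in an open group is positive with probability at most $1/2$. Any prediction there errs with at least the probability that the point is positive. Each point lies in $V$ with probability at most $1/4$, independently of $U_j$. Hence
$$\mathbb E\Delta'_j\ge2^{-j}/2-\mathbb E\,\mathcal D(U_j\cap V)\ge2^{-j}/4.$$
The variables $2^j\,\mathbb E[\Delta'_j\mid\text{marks}]$ lie in $[0,3]$. As in (Antos and Lugosi, 1998), the reverse Fatou lemma now shows that their limit superior is at least $1/4$ for some choice of marks. □

**Theorem 3.** *Let $R$ be a slow rate and let $\eta\in[0,1/2)$. There are a family of distributions with uniform noise of rate $\eta$, and a passive algorithm with $\mathbb E\Delta=O(R(m))$ uniformly on this family, such that the following holds. For every active algorithm $\mathcal A$, there is a member of the family on which, for infinitely many $n$,*
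$$\mathbb E\Delta(\mathcal A(n))\ge\begin{cases}c\,R(n\log(1/R(n)))&\text{if }\eta>0,\\ c\,R(n)&\text{if }\eta=0,\end{cases}$$
*where $c>0$ is a constant.*

*Proof.* Rescaling $R$ affects only constants, so assume $R(1)=1$. Let $m_j$ be the least real number with $R(m_j)=2^{-j}$. Since $R$ is slow, $m_{j+1}\ge2m_j$ and $m_j=\Omega(j2^j)$.

*The case $\eta>0$.* Let $N_j$ be the least power of two that is at least $\max\{2^j,m_j/j\}$. Then $N_j$ is nondecreasing and $N_j=\Theta(m_j/j)$.

For large $m$, the passive algorithm takes the largest $j$ with $16jN_j/\gamma^2\le m$, and predicts by majority vote in each level-$j$ interval. Let $h$ be the classifier positive exactly on $\bigcup_{i\le j}U_i$. It is constant on these intervals, and $\Delta(h)\le2^{-j}$. The intervals on which $h$ errs on more than a quarter of the mass have total measure at most $4\cdot2^{-j}$. On each other interval, (8) shows that the vote agrees with $h$ except with probability $e^{-j}$. So the expected error is at most $6\cdot2^{-j}$. This is $O(R(m))$, since $m=O(m_{j+1})$.

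At $n=N_j/8$ we have $R(n)\le8j2^{-j}$, so $n\log(1/R(n))=\Omega(m_j)$. Thus $R(n\log(1/R(n)))=O(2^{-j})$, and Lemma 6 gives the claim.

*The case $\eta=0$.* Let $N_j$ be the least power of two that is at least $m_j$. At a test point $X$, the passive algorithm copies the label of the sample point $X'$ whose binary expansion shares the longest prefix with that of $X$, breaking ties by index.

Let $E_j$ be the event that $X$ and $X'$ lie in different level-$j$ intervals. Then $\mathbb P(E_j)\le e^{-m/N_j}$. A mistake requires that, for some $j$, the event $E_j$ occurs and one of $X,X'$ lies in $U_j$. Adding a common binary string modulo $2$ to the expansions of $X$ and all sample points preserves their joint law, the event $E_j$, and the index of $X'$. So, given $E_j$, each of $X$ and $X'$ is uniform. For $m_J\le m<m_{J+1}$, the expected error is therefore at most
$$2\sum_j2^{-j}e^{-m/N_j}\le2\sum_{j\le J}2^{-j}\exp\{-2^{J-j-1}\}+2^{1-J}=O(2^{-J})=O(R(m)).$$
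At $n=N_j/8$ we have $R(n)\le8\cdot2^{-j}$, and Lemma 6 gives the claim. □

### 6.2. VC Classes

Let $\mathbb C_d$ be the class of classifiers on $\mathbb N$ that are positive on at most $d$ points. Its VC dimension is $d$. The next argument is of a type familiar from noisy search and sparse recovery (Feige et al., 1994; Malloy and Nowak, 2014).

**Theorem 4.** *Fix $\eta\in(0,1/2)$. Let $m$ be large, $\delta\le1/8$ and $d/\delta\le m^{1/4}$. Let $\mathcal A_p$ take a majority vote at each point. Suppose an active algorithm achieves $\Delta\le c\,\mu(m)$, for some finite $c$, with probability $1-\delta$ on every distribution with uniform noise of rate $\eta$ and target in $\mathbb C_d$. Then its budget is $\Omega(m\log(d/\delta)/\log m)$, with a constant depending only on $\eta$.*

*Proof.* Let $\mathcal D$ be uniform on $N=\lfloor\gamma^2m/(32\log m)\rfloor\ge2d$ points. By (8) and a union bound, $\mu(m)=0$. So the active algorithm must identify the set $S$ of positive points in the support with probability $1-\delta$.

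Let $P_S$ be the law of its execution, $\hat S$ its answer, $n$ its budget, and $n_x$ the number of labels it requests at the point $x$. For $x\notin S$, the chain rule gives $\mathrm{KL}(P_S\|P_{S\cup\{x\}})=\kappa\,\mathbb E_Sn_x$. For $|S|=d-1$, (1) yields
$$P_{S\cup\{x\}}(\hat S=S)\ge\tfrac14\exp\{-2\kappa\,\mathbb E_Sn_x\}.$$
Average over all such pairs $(S,x)$. The left side averages to at most $\delta/d$, since the $d$ ways of omitting one point from a given target are disjoint failure events. By Jensen's inequality, the right side averages to at least $\frac14\exp\{-4\kappa n/N\}$. Therefore
$$n\ge\frac N{4\kappa}\log\frac d{4\delta}.\tag{9}$$
Since $d/\delta\ge8$, this has the stated order. □

When $d$ or $1/\delta$ is a positive power of $m$, this lower bound is $\Omega(m)$. So a uniform saving at a single sample size requires some restriction on the target, and Theorem 1 must use more of the learning curve than one point.

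Noise is also needed in Theorem 2. Suppose $\eta=0$ and exactly one of $m$ equally likely points is positive. Memorizing the sample, and predicting $-1$ elsewhere, gives $\mu(m)=0$. But $n$ label requests identify a uniformly placed positive point with probability at most $(n+1)/m$.

Finally, recall from (Hanneke and Yang, 2015) that $\mathbb C$ has *infinite star number* if, for every $N$, there are points $x_1,\dots,x_N$ and classifiers $h_0,\dots,h_N\in\mathbb C$ such that, on these points, each $h_i$ with $i\ge1$ differs from $h_0$ exactly at $x_i$.

**Corollary 1.** *Fix $\eta\in(0,1/2)$, and consider the minimax number of labels needed for excess error $\varepsilon$ with probability $7/8$, under either uniform or bounded noise. For every VC class, active learning needs $O(d/\varepsilon)$ labels, with a constant depending only on $\eta$. For a fixed VC class of infinite star number, the minimax values are*
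$$\Theta(1/\varepsilon)\ \text{ for active learning},\qquad\Theta\big(\varepsilon^{-1}\log(1/\varepsilon)\big)\ \text{ for passive learning}.$$

*Proof.* Run Subroutine 1 on a $T$-sample cover, with $b=\lceil23/\gamma^2\rceil$. By (6), some $T=O(d\varepsilon^{-1}\log(1/\varepsilon))$ gives $\mathbb EB\le\varepsilon/16$. Take $\lambda=\frac12\log_2(1/\varepsilon)$. For small $\varepsilon$, Markov's inequality and (5) show that, with probability $7/8$, the output has $\Delta\le\varepsilon$ and uses at most $4bT/\lambda=O(d/\varepsilon)$ labels.

For the lower bounds, take uniform noise and let $\mathcal D$ be uniform on $N=\lfloor\gamma/(2\varepsilon)\rfloor$ points as in the definition above. Up to relabeling, the targets $h_0,\dots,h_N$ form $\mathbb C_1$ on these points, and excess error $\varepsilon$ requires exact identification. The argument for (9) gives $n=\Omega(1/\varepsilon)$.

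The passive bounds are known (Massart and Nédélec, 2006; Raginsky and Rakhlin, 2011; Hanneke, 2016). Empirical risk minimization achieves $O(d\varepsilon^{-1}\log(1/\varepsilon))$. The lower bound also follows from (1): under target $h_0$, a successful passive learner with $m$ examples outputs the labeling of each $h_i$ with probability at least $\frac14e^{-2\kappa m/N}$. Summing over $i$ gives $m\ge\frac N{2\kappa}\log(N/4)$. □

For classes of finite star number with at least three members, active learning needs only polylogarithmically many labels under these noise models, while passive learning needs $\Omega(1/\varepsilon)$ (Hanneke and Yang, 2015). So Corollary 1 gives a minimax saving of order at least $\log(1/\varepsilon)$ for every VC class with at least three members.

## 7. Conclusions

Under uniform classification noise, active learning improves on passive learning without any structural assumption on the target. The saving that can be guaranteed for polynomial learning curves is exactly logarithmic, and it is uniform over distributions.

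Our theorems do not contain that of (Yang and Hanneke, 2013), which also covers $\eta=0$ and the expected error of irregular learning curves. Section 6 shows that a distribution-free saving is impossible without noise, or at polynomially small failure probability.

We have counted only labels. Subroutine 2 calls the passive algorithm exponentially many times, and Subroutine 1 may read a very large number of unlabeled examples. For fast rates, Steps 2 and 3 of Meta-Algorithm 1 suffice, and they make fewer than $n$ calls. Whether the logarithmic saving for all slow rates can be obtained with polynomially many calls remains open.
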